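\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\bf General Factors and Degree Sequence Optimization\\ are Hard over Every Graph of Large Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Degree sequence optimization asks for a subgraph of a host graph that minimizes a sum of functions of the vertex degrees. Its special case, the general factor problem, asks for a subgraph whose degrees lie in given sets. Over a host with $n$ vertices and treewidth $t$, both can be solved in time $n^{O(t)}$. We show that small treewidth is essentially the only property of the host that helps: any Boolean formula of size up to $t^{\Omega(1)}/\log n$ can be encoded, in randomized polynomial time, as a general factor problem over any such host. The host is not modified and no weights are used. Assuming that satisfiability needs circuits of size $2^{s^{\Omega(1)}}$, it follows that either problem is solvable in quasi-polynomial time over a class of graphs if and only if the class has polylogarithmic treewidth. This holds for all classes, with no closure assumption. For arbitrary functions it answers, up to quasi-polynomial time, the question of Deza and Onn on how the complexity depends on the host.
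\end{abstract}

\section{Introduction}

For a simple graph $G$ on $[n]=\{1,\dots,n\}$ we write $d_i(G)$ for the degree of vertex $i$ and $\tw(G)$ for the treewidth. We study the following problem of Deza and Onn \cite{DO}.

\vskip.2cm\noindent{\bf Optimization over Degree Sequences.}
The input is a {\em host} graph $H$ on $[n]$ and integers $f_i(0),\dots,f_i(d_i(H))$ for each vertex $i$. The task is to minimize $\sum_i f_i(d_i(G))$ over the spanning subgraphs $G$ of $H$.

\vskip.2cm
Functions with values $0$ and $1$ already express the {\em general factor problem} of Lov\'asz \cite{Lov}. There we are given sets $B_i$ and must decide if $H$ has a {\em factor}, that is, a spanning subgraph $G$ with $d_i(G)\in B_i$ for all $i$.

Some restrictions on the functions make the problem easy over every host. This is so when all functions are convex \cite{AS,DO}, when all are concave \cite{OnnC}, and for factors when no $B_i$ has a gap longer than one \cite{Cor}. Deza and Onn also asked what happens when the host is restricted. They solved the problem for arbitrary functions over bipartite graphs with one side of fixed size, and suggested that it might be easy over complete graphs. The first result was extended to bounded treewidth in \cite{OnnT}. The suggestion was recently refuted by Onn \cite{OnnL}, who proved that the optimization problem is NP-hard over $K_n$ and $K_{m,n}$. His reductions use the symmetry of these hosts and linear terms in the objective, and the latter are not available for factors. The lower bounds in terms of treewidth in \cite{MSS} are for hosts built by the reduction.

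We prove that every host of large treewidth is hard, already for factors. Throughout, $\ell:=\lceil\log_2 n\rceil$, the size $s$ of a formula is the length of its binary encoding, and we assume $s,\ell\geq2$. An algorithm is {\em efficient} if it is randomized, never errs, and runs in expected polynomial time.

\begin{theorem}\label{main}
There are a constant $c$ and an efficient algorithm that, given any graph $H$ on $[n]$ and any Boolean formula $\varphi$ of size $s$ with $\tw(H)\geq(s\ell)^c$, constructs sets $B_1,\dots,B_n$ such that $H$ has a factor if and only if $\varphi$ is satisfiable. All but $s^{O(1)}$ of the sets are intervals.
\end{theorem}

An arbitrary class of graphs may have few members, and these may be hard to find. To classify all classes we therefore use a nonuniform assumption. It asks for far less than an exponential lower bound.

\vskip.2cm\noindent{\bf Hypothesis S.}
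There is an $\varepsilon>0$ such that, for all large $s$, no circuit of size $2^{s^\varepsilon}$ decides the satisfiability of formulas of size $s$.

\begin{theorem}\label{classes}
Under Hypothesis S, the following are equivalent for every class $\cal H$ of graphs:
\begin{enumerate}
\item optimization over degree sequences is solvable in quasi-polynomial time over $\cal H$;
\item the general factor problem is solvable in quasi-polynomial time over $\cal H$;
\item the graphs with $n$ vertices in $\cal H$ have treewidth $(\log n)^{O(1)}$.
\end{enumerate}
\end{theorem}

Quasi-polynomial time cannot be avoided here. Consider cliques on $\ell^a$ vertices padded with isolated vertices, for a large constant $a$. Under Hypothesis S, the factor problem over this class is not polynomial, by Theorem \ref{main}, and it is not NP-hard, being quasi-polynomial.

For explicit classes no hypothesis is needed.

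\begin{corollary}\label{explicit}
Suppose that a graph in $\cal H$ of treewidth at least $t$ can be constructed in time $t^{O(1)}$. Then both problems are NP-hard over $\cal H$ under randomized reductions with zero error.
\end{corollary}

This covers hypercubes, Paley graphs, the standard families of expanders, and every sequence of graphs with $n$ vertices and $n^{1+\Omega(1)}$ edges that can be constructed in polynomial time.

Treewidth is known to govern constraint satisfaction \cite{Gro,Marx}, model checking \cite{GHL,KT}, and weighted counting of matchings \cite{AM}. In those results unwanted edges can be discarded, through a trivial constraint, a zero weight, or closure of the class under subgraphs. In our problems the input sits on the vertices. The set $B_i=\{0\}$ deletes a vertex, but no set deletes a chosen edge. Passing to an induced wall, or to the line graph of one, is possible for bounded degree \cite{Kor} but not for sparse graphs in general \cite{Poh}; see also \cite{Bon}.

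We control the unwanted edges by counting. For any numbers $\psi(v)$ we have
\[
\sum_v\psi(v)\,d_v(G)\ =\ \sum_{uv\in G}\bigl(\psi(u)+\psi(v)\bigr).
\]
If this sum is as small as possible, then $G$ contains all edges with $\psi(u)+\psi(v)<0$ and none with $\psi(u)+\psi(v)>0$. The principle is classical, and \cite{OnnL} enforces it through the objective. We design the sets $B_i$ so that they enforce it by themselves, exactly or approximately, while leaving enough freedom to encode $\varphi$.

The construction depends on the {\em degeneracy} of $H$, the largest minimum degree of a subgraph. When it is large we work inside an induced expander. When it is small we use the following structural result. A {\em chord} of a subgraph of $H$ is an edge of $H$ that joins two of its vertices but does not belong to it. A subdivision of a graph $\Gamma$ in $H$ is {\em clean} if no chord ends at a vertex that corresponds to a vertex of $\Gamma$. Its paths may be joined to each other by any number of chords.

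\begin{theorem}\label{clean}
There is a constant $c_0$ such that every graph $H$ on $[n]$ of degeneracy $d\geq1$ with $\tw(H)\geq(kd\ell)^{c_0}$ contains a clean subdivision of every planar graph $\Gamma$ with $k$ vertices and maximum degree at most $3$. Such a subdivision can be found efficiently.
\end{theorem}

We have not tried to optimize $c$. It remains open whether formulas of size $\tw(H)/\ell^{O(1)}$ can be encoded, and which classes of polylogarithmic treewidth admit polynomial time.

Section \ref{flows} translates formulas into flow problems. Section \ref{cs} proves Theorem \ref{clean}, and Section \ref{small} applies it to hosts of small degeneracy. Section \ref{loading} introduces two numerical problems, which Section \ref{large} embeds in hosts of large degeneracy. Section \ref{all} completes the proofs.

\section{Partitions and flows}\label{flows}

An instance of {\em $3$-partition} consists of positive integers $T,a_1,\dots,a_{3q}$ with $T/4<a_i<T/2$ and $\sum a_i=qT$. It is {\em solvable} if the $a_i$ can be split into $q$ groups of sum $T$, which are necessarily triples. The problem is strongly NP-complete \cite{GJ}. So we can replace $\varphi$ by an instance with $q,T\leq s^{O(1)}$, which we fix from now on. We assume that each $a_i$ lies in some triple of sum $T$, since otherwise we can output empty sets. All sets $B_v$ defined later are understood to be intersected with $\{0,\dots,d_v(H)\}$.

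A {\em network} is a digraph with positive arc weights $w_e$ and with node demands $b_v$ of total zero. A {\em flow} assigns to each arc a bit $h_e\in\{0,1\}$ so that
\begin{equation}\label{node}
\sum_{e\text{ enters }v}w_eh_e-\sum_{e\text{ leaves }v}w_eh_e\ =\ b_v\qquad\text{for every node }v.
\end{equation}
Arcs with $h_e=1$ are {\em active}. A {\em relay} is a node of demand zero with one entering and one leaving arc, of equal weight. A network is {\em monotone} if it has no parallel arcs, and its nodes and arcs are numbered so that both the tail and the head are nondecreasing functions of the arc.

\begin{lemma}\label{monotone}
We can construct in polynomial time a monotone network, with integer weights and demands bounded by $T$, that has a flow if and only if the instance is solvable.
\end{lemma}

\begin{proof}
A {\em slot} is a pair $(S,j)$, where $j\in[q]$ and $S\subseteq[3q]$ is a triple with $\sum_{i\in S}a_i=T$. Order the slots so that $j$ is nondecreasing. For each slot $(S,j)$ and each $i\in S$ we create a {\em wire}, which is a directed path whose arcs have weight $a_i$.

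The network is drawn in the plane in layers. The first layer has a source of demand $-a_i$ for each $i$, where all wires of $i$ start. The following layers sort the wires by slot using adjacent transpositions. Each transposition takes one layer, in which two wires cross at a {\em swap} node of demand zero and every other wire has its own relay. Before and after each such layer we put a layer of relays only. Next, the three wires of each slot $(S,j)$ end at a slot node of demand zero. This node sends an arc of weight $T$ to sink $j$ in the last layer, which has demand $T$. Numbering nodes and arcs layer by layer, from top to bottom, shows that the network is monotone.

A solution $S_1,\dots,S_q$ gives a flow, by activating the wires and the leaving arcs of the slots $(S_j,j)$. Conversely, in a flow each source has exactly one active arc. A swap of weights $a,a'$ preserves the multiset of active weights: this is clear if $a=a'$, and otherwise $0,a,a',a+a'$ are distinct. At a slot node all arcs or none are active. So the active slots split the multiset of the $a_i$ into triples of sum $T$.
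\end{proof}

In a sparse host we will not be able to keep arcs of equal weight apart. This leads to a weaker notion. A {\em leaky flow} gives each arc a bit $h_e^-$ at its tail and a bit $h_e^+$ at its head, so that every node satisfies \eqref{node} with the bits at its own ends, and
\begin{equation}\label{leak}
\sum_{e:\,w_e=\theta}(h_e^+-h_e^-)\ =\ 0\qquad\text{for every }\theta>0.
\end{equation}
Say that a node {\em absorbs} a copy of $w_e$ for each entering arc with $h_e^+=1$, and {\em emits} one for each leaving arc with $h_e^-=1$. Then \eqref{leak} says that each weight is absorbed as often as it is emitted.

A node is {\em plain} if all its arcs have the same weight. It is a {\em junction} if it has demand zero, two entering arcs of weights $\alpha,\beta$ and one leaving arc of weight $\alpha+\beta$, or the same with directions reversed. At a junction, \eqref{node} says that the three bits are equal. We call it active if they are $1$.

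\begin{lemma}\label{planar}
We can construct in polynomial time a simple planar network of maximum degree $3$ in which every node is plain or a junction and every arc has an end at a relay. It has a flow if the instance is solvable, and has no leaky flow otherwise.
\end{lemma}

\begin{proof}
We first describe a {\em crossing} of a line of weight $\alpha$, running from west to east, with a line of weight $\beta$, running from north to south. It is modeled on the crossover of Lichtenstein \cite{Lic}. Place nodes $W,N,E,S$ on a circle in this order, with a junction between any two consecutive ones. The first line ends at $W$ and resumes at $E$, and the second ends at $N$ and resumes at $S$. Each of $W,E$ sends an arc of weight $\alpha$ to both neighboring junctions, and each of $N,S$ does the same with weight $\beta$. Each junction sends an arc of weight $\alpha+\beta$ to a central node. The demands are $0$ at $W$ and $N$, $-\alpha$ at $E$, $-\beta$ at $S$, and $\alpha+\beta$ at the center.

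Any two bits can pass through the crossing. Indeed, $W$ must activate one inner arc if the first line is active, and otherwise $E$ must. The same holds for $N$ and $S$, and the two nodes concerned have a common junction.

Now take the network of Lemma \ref{monotone}. Consider its $g$-th swap, with weights $a,a'$, and put $\mu:=3^{-2g}$ and $\nu:=3^{-2g-1}$. Use junctions to split the first wire into parallel lines of weights $\mu,a-\mu$, and the second into lines of weights $\nu,a'-\nu$. Let the two pairs pass each other through four crossings, and then merge each pair again by a junction. This gadget replaces the swap. Its eight internal weights are $\pm\mu,\pm\nu,\pm\mu\pm\nu$ modulo $1$. So they are distinct, and they occur nowhere else.

Replace each slot node by two junctions. The first merges two of its wires, and the second merges the result with the third wire. Replace each source, sink or center of degree above $3$ by a binary tree of plain nodes, with the demand at the root. Finally subdivide every arc by a relay. The network has the stated form, and a solution still gives a flow.

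Consider a leaky flow. In a crossing, the weight $\alpha+\beta$ is absorbed on balance once by the plain nodes, and it occurs nowhere else. So exactly one of the four junctions is active, and the crossing as a whole absorbs each weight as often as it emits it. Applying \eqref{leak} to $\mu$ now shows that the junction splitting the first wire is active exactly when the one merging it is. The same holds for $\nu$. So every gadget is balanced in every weight and can be ignored in \eqref{leak}.

The remaining weights are the $a_i$, which are less than $T/2$, the sums formed by first junctions, which lie in $(T/2,T)$, and $T$. The balance of the sums pairs the active first junctions with the active second junctions, so that each pair absorbs three numbers $a_i$ of sum $T$. The balance of the small weights says that these triples together form the multiset emitted by the sources. Hence the instance is solvable.
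\end{proof}

\section{Clean subdivisions}\label{cs}

Here we prove Theorem \ref{clean}. Distances in a grid are taken in the maximum norm, and a {\em box} is a square subgrid. We start with a grid version of the fact that a planar graph can be drawn with its vertices at prescribed points \cite{PW}.

\begin{lemma}\label{route}
There is an increasing polynomial $P$ with the following property. Let $\Gamma$ be a planar graph with at most $k$ vertices and maximum degree at most $3$. In a grid, let at most $b$ rows and $b$ columns be {\em blocked}. For each vertex $v$ of $\Gamma$ let $Q_v$ be a box of side at most $b$, at distance at least $P(k+b)$ from the other boxes and from the border. Mark $d_v(\Gamma)$ points immediately to the right of $Q_v$, in distinct unblocked rows, as the {\em pins} of $v$. Then we can find in polynomial time disjoint paths, one from a pin of $v$ to a pin of $v'$ for each edge $vv'$, that avoid the boxes and run along unblocked rows and columns.
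\end{lemma}

\begin{proof}
The graph $\Gamma$ has a plane drawing with all vertices on a vertical line, in which each edge crosses the line at most once \cite{KW}. Redraw any edge that leaves a vertex to the left so that it leaves to the right and crosses the line just above that vertex. The crossing points and the edge ends form a sequence of $m=O(k)$ points, ordered from top to bottom. The left half of the drawing is a noncrossing matching of the crossing points, and the right half is a noncrossing matching of all $m$ points.

We represent the points by {\em strands} that run side by side, in this order, along a corridor visiting all boxes. The strands of crossing points begin at the start of the corridor, and those of the edge ends at $v$ begin at the pins of $v$. Closing the two ends of the corridor by the two matchings gives the required paths. Each matching takes at most $m$ unblocked columns, using nested turns.

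To build the corridor put $g:=10(m+b)$ and cut the grid into horizontal lanes of height $3kg+1$. Choose the offset so that no box comes within distance $g$ of a cut. This is possible because each box excludes at most $3g$ offsets. For suitable $P$, the lanes containing boxes have full height, and boxes in the same lane are more than $g$ columns apart. The corridor traverses these lanes in turn, each from left to right. To reach the next lane, the strands turn in the right margin, return along the lowest $m$ unblocked rows of the current lane, and turn again in the left margin. At $Q_v$, the existing strands that lie above $v$ in the order use the nearest unblocked rows above the box, and the others use the nearest ones below it.

Between these positions the strands must move from one set of rows to another, keeping their order. This takes at most $m$ unblocked columns, one for each vertical move: first move the rising strands, from the top one down, and then the falling strands, from the bottom one up.
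\end{proof}

Take the graph on $[2R]\times[R]$ with all edges $(i,j)(i+1,j)$ and with the edges $(i,j)(i,j+1)$ for $i+j$ even, and remove its vertices of degree one. A subdivision $W$ of this graph is an {\em $R$-wall}, and the subdivided edges are its {\em segments}. The wall has $R$ disjoint horizontal paths, its rows, and $R$ disjoint zigzag paths, its columns. The {\em cell} $(i,j)$ contains $(2i-1,j)$ and $(2i,j)$, and we add the interior of each segment to the cell of one of its ends. The cells are connected, and cells that are neighbors in the $R\times R$ grid are joined by an edge. The distance between two vertices of $W$ means the grid distance between their cells.

Given $t$ rows and $t$ columns, $W$ contains an $(R-2t)$-wall avoiding the cells where they meet. To get it, discard these lines, discard up to $t$ more rows so that the remaining rows alternate in parity, and trim the union of the remaining lines. By the polynomial grid theorem of Chekuri and Chuzhoy \cite{CC}, a wall with $R\geq\tw(H)^{\Omega(1)}$ can be found efficiently in any $H$ of sufficiently large treewidth.

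\begin{proof}[Proof of Theorem \ref{clean}]
Put $\Delta:=4d+6$, $r:=2k(2\Delta+1)$, $b:=k(\Delta+1)+5$, and
\[
\rho_1:=P(2k+2b+1)+2b,\qquad \rho:=P(2k+2\rho_1+2b+1)+2\rho_1+2b+1.
\]
These numbers are polynomial in $kd$. So for large $c_0$ we can find an $R$-wall $W$ with $R$ at least any required constant times $r\rho\ell$. By taking shortcuts we keep all segments induced throughout.

\vskip.1cm\noindent{\em Step 1: finding candidates.}
Let $U$ be the set of vertices of degree at least $3$ in $H[V(W)]$. Every chord of $W$ has both ends in $U$, so there are at most $d|U|$ chords, and the degrees in $H[V(W)]$ of the vertices of $U$ sum to at most $(2d+3)|U|$. Hence at least half of them have degree at most $\Delta$ there. Call these {\em light}. A {\em candidate} is a pair $(u,x)$ with $u$ light such that either $ux$ is a chord, or $x=u$ and $u$ has degree $3$ in $W$.

Greedily choose up to $r$ candidates whose vertices are at distance at least $\rho$ from the border and from the vertices of the other chosen candidates. Suppose that fewer than $r$ are found. Then every candidate has a vertex within distance $\rho$ of the border or of one of fewer than $2r$ cells. Pass to a wall avoiding these regions, which reduces $R$ by $O(r\rho)$. A light vertex that survives had degree $2$ in $W$ and has lost all its chords. So $|U|$ is at least halved. As $U$ is never empty, after at most $\ell$ such rounds we find $r$ candidates.

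Each chosen $u$ has at most $\Delta$ neighbors in $V(W)$, and each of these is at distance less than $\rho/2$ from at most one chosen candidate. A digraph with out-degrees at most $\Delta$ is $(2\Delta+1)$-colorable. So we can keep $2k$ candidates such that no $u$ has a neighbor at distance less than $\rho/2$ from another kept candidate. Call a candidate {\em short} if $u$ and $x$ are at distance less than $\rho_1$, and {\em long} otherwise. Keep $k$ candidates of the same kind and assign them to the vertices of $\Gamma$.

Give a short candidate the box of radius $\rho_1+b$ around $u$. Give a long one the two boxes of radius $b$ around $u$ and $x$. Block the row and column of every cell that contains one of the $k$ vertices $u$ or one of their neighbors. This blocks at most $b-5$ rows and as many columns.

\vskip.1cm\noindent{\em Step 2: three legs.}
Fix a candidate $(u,x)$. Let $J$ be the subgraph of $H$ induced by the cells of its box or boxes, and let $Y$ be the set of right ends of the unblocked rows in these boxes. We claim that $J$ has three paths from $u$ to $Y$ that share only $u$. We call them {\em legs}.

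If not, then by Menger's theorem a set $S$ of at most two vertices other than $u$ separates $u$ from $Y$ in $J$. Let $y\in\{u,x\}\setminus S$, so that $S$ also separates $y$ from $Y$. On each side of $y$ the box has at least $b$ rows or columns. So $y$ is enclosed by a cycle made of two unblocked rows and two columns that avoid $S$. This cycle is connected to $Y$ in $J-S$, so the component of $y$ in $W-S$ lies inside it. A vertex of degree $3$ inside the cycle has three paths to the cycle that share only their start, two along its row and one along its column. So the component contains no such vertex. It is therefore the part of a single segment that lies strictly between the two vertices of $S$. Thus $u$ has degree $2$ in $W$, and $x$ lies on the same segment as $u$. Then $ux$ is a chord of a segment, a contradiction.

\vskip.1cm\noindent{\em Step 3: routing.}
For each vertex $v$ of $\Gamma$ keep $d_v(\Gamma)$ legs, and take as pins the cells that follow their ends along the rows. In the long case split $v$ into two vertices, one for each box, and divide its edges according to the numbers of pins. This preserves planarity since $d_v(\Gamma)\leq3$. By the choice of $\rho_1$ and $\rho$, Lemma \ref{route} applies to the grid of cells.

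For each edge of $\Gamma$, the cells of its path together with the two legs form a connected set containing the two corresponding vertices $u,u'$. These sets are disjoint apart from the $k$ vertices $u$. A vertex $u$ has no neighbor in the cells of the paths, since each such cell lies in an unblocked line. It has no neighbor in the boxes of other candidates either. So all its neighbors in these sets lie on its own legs. In each set take a shortest path of $H$ from $u$ to $u'$. It contains exactly one neighbor of $u$ and one of $u'$, so these paths form a clean subdivision of $\Gamma$.
\end{proof}

\section{Graphs of small degeneracy}\label{small}

We now show that the chords of a clean subdivision can at worst turn a flow into a leaky flow.

\begin{proposition}\label{sparse}
Given a clean subdivision in $H$ of the underlying graph of the network of Lemma \ref{planar}, we can construct in polynomial time sets $B_v$ such that $H$ has a factor if and only if the instance is solvable.
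\end{proposition}

\begin{proof}
Put $B_v:=\{0\}$ outside the subdivision. Give every edge $f$ of the subdivision a sign $\sigma(f)=\pm1$, alternating along the path of each arc. We require that all edges at a junction have sign $+1$, and that at a plain node other than a relay the entering edges have sign $+1$ and the leaving edges have sign $-1$. This is possible because every arc has an end at a relay. For a subgraph $G$, let the bit $y(f)$ be $1$ if $\sigma(f)=+1$ and $f\in G$, or if $\sigma(f)=-1$ and $f\notin G$. Otherwise let it be $0$.

Condition \eqref{node} on the bits at a node $v$ is then a condition on $d_v(G)$, which we take as $B_v$. It is $\{0,3\}$ at a junction. At a relay it is $\{0,2\}$ if the two signs agree and $\{1\}$ if not. At any other plain node, with weight $\theta$ and $t$ leaving arcs, it is $\{t+b_v/\theta\}$.

Let the path of an arc $e$ have edges $f_0,\dots,f_r$ from tail to head, and let $v_i$ be the inner vertex between $f_{i-1}$ and $f_i$. Define $\psi(v_i):=\sigma(f_i)w_e$. As the subdivision is clean, every chord joins two inner vertices. Let $G_0$ consist of the chords $uv$ with $\psi(u)+\psi(v)<0$, and put $B_v:=\{1+d_v(G_0)\}$ for every inner vertex $v$. Note that the number of edges of $G$ among $f_{i-1},f_i$ is
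\begin{equation}\label{two}
1+\sigma(f_i)\bigl(y(f_i)-y(f_{i-1})\bigr).
\end{equation}

If the instance is solvable, take a flow $h$, give all edges on the path of $e$ the bit $h_e$, and add $G_0$. By \eqref{two} this is a factor.

Conversely, let $G$ be a factor, and put $h_e^-:=y(f_0)$ and $h_e^+:=y(f_r)$. These bits satisfy \eqref{node}. Let $g$ be any odd function on the reals. Multiply the equation $d_v(G)-1-d_v(G_0)=0$ by $g(\psi(v))$ and sum over all inner vertices. By \eqref{two} the terms along each path telescope, and we get
\begin{equation}\label{sum}
\sum_e g(w_e)(h_e^+-h_e^-)\ +\sum_{\text{chords }uv}\bigl(g(\psi(u))+g(\psi(v))\bigr)\bigl([uv\in G]-[uv\in G_0]\bigr)\ =\ 0,
\end{equation}
where brackets denote indicators. Take first $g(t)=t$. The first sum equals $\sum_v b_v=0$ by \eqref{node}, and every term of the second is nonnegative by the choice of $G_0$. So $G$ and $G_0$ agree on all chords with $\psi(u)+\psi(v)\neq0$. It follows that the second sum in \eqref{sum} vanishes for every odd $g$. Taking $g(\pm\theta)=\pm1$ and $g=0$ elsewhere gives \eqref{leak}. So we have a leaky flow, and the instance is solvable.
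\end{proof}

\section{Loading problems}\label{loading}

A dense host, such as $K_n$, need not contain any useful clean subdivision. There we store information in the degrees of a few vertices, which vary over a wide range. This section treats the arithmetic involved.

A {\em loading problem} has {\em levels} $j=1,\dots,L$ and {\em items} $i=1,\dots,k$. Level $j$ has two rational lengths $\pi_j^+,\pi_j^-\geq0$ and a target $\beta_j$. Lay out consecutive intervals of lengths $\pi_1^+,\dots,\pi_L^+$ to the right of $0$, and of lengths $\pi_1^-,\dots,\pi_L^-$ to the left of $0$. Item $i$ must choose a point $\xi_i$ from a given finite set $\Xi_i$ in the union of these intervals. Its {\em load} on level $j$ is the length of the part of the two intervals of level $j$ that lies between $0$ and $\xi_i$. Let $e_j$ be the total load on level $j$ minus $\beta_j$, and put $E_j:=e_j+\dots+e_L$. A choice is {\em exact} if all $e_j$ are zero.

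\begin{example}
Let $\pi_j^+=1$ and $\pi_j^-=0$, and let the $\xi_i$ and $\beta_1\geq\dots\geq\beta_L\geq0$ be integers. Then the conditions $E_1=0$ and $E_2,\dots,E_L\leq0$ are the Gale--Ryser conditions for a subgraph of $K_{k,L}$ with degrees $\xi_i$ and $\beta_j$.
\end{example}

As in this example, a host will give us upper bounds on the $E_j$. It will give a lower bound on $E_1$ only when it is bipartite. So we need two problems.

\begin{lemma}\label{load}
We can construct in polynomial time two loading problems, with $k$, $L$ and all numbers bounded by $s^{O(1)}$, that have exact choices if the instance is solvable, and such that:
\begin{enumerate}
\item the {\em one-sided} problem has all $\pi_j^-=0$, and if some choice has $E_1>-1$ and all $E_j<1$, then the instance is solvable;
\item if some choice in the {\em two-sided} problem has all $E_j<1$, then the instance is solvable.
\end{enumerate}
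\end{lemma}

\begin{proof}
1. Put $L:=q$, $k:=3q$, $\Theta:=qT+1$, $\Lambda:=4q^3\Theta+1$, and
\[
\pi_j^+:=(\Lambda+j)\Theta,\qquad \beta_j:=(\Lambda+j)\bigl(T+3(q-j)\Theta\bigr).
\]
Item $i$ has one option for each $j$, namely $\pi_1^++\dots+\pi_{j-1}^++(\Lambda+j)a_i$, which we read as putting $a_i$ into group $j$. Let $A_j$ be the sum of group $j$, and let $N_j$ be the number of items in later groups. Then $e_j=(\Lambda+j)z_j$ with the integer
\[
z_j:=\Theta\bigl(N_j-3(q-j)\bigr)+A_j-T.
\]
A solution makes all $z_j$ zero. For the converse put $Z_j:=z_j+\dots+z_L$. Then $E_j=\Lambda Z_j+\sum_{t\geq j}tz_t$, and the last sum is less than $\Lambda$ in absolute value since $|z_t|\leq4q\Theta$. The $E_j$ are integers, so the assumption gives $E_1=0$ and $E_j\leq0$. Hence all $Z_j\leq0$, and $\sum_j Z_j=\sum_t tz_t=0$. So all $Z_j$, and with them all $z_j$, vanish. As $0\leq A_j<\Theta$, we get $A_j=T$ for all $j$.

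2. Take the monotone network of Lemma \ref{monotone}. On an auxiliary line, starting at $0$, lay out for each arc $e$ in order a {\em gap} of length $1$ followed by an interval of length $w_e$. For a node $v$, let $I_v$ be the smallest interval containing the intervals of the arcs entering $v$. Define $J_v$ in the same way for the arcs leaving $v$. Either may be empty. By monotonicity the nonempty $I_v$ are disjoint and occur in the order of the nodes, and so do the $J_v$.

List the pairs $(I_v,J_v)$ in this order. Insert a pair $(\gamma,\emptyset)$ for each gap $\gamma$ lying in no $I_v$, and a pair $(\emptyset,\gamma)$ for each gap lying in no $J_v$. Do this so that in the resulting list $(I_1,J_1),\dots,(I_L,J_L)$ both the $I_j$ and the $J_j$ partition the line from left to right. Since there are no parallel arcs, every gap is inserted at least once. Let $b_j$ be the demand of the node of pair $j$, or zero for an inserted pair. Put
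\[
\pi_j^+:=\frac{L^2}{j}|I_j|,\qquad \pi_j^-:=\frac{L^2}{j}|J_j|.
\]
There is one item for each endpoint $\theta$ of the interval of an arc. It has a positive and a negative option,
\[
\sum_j\frac{L^2}{j}\bigl|I_j\cap[0,\theta]\bigr|\qquad\text{and}\qquad-\sum_j\frac{L^2}{j}\bigl|J_j\cap[0,\theta]\bigr|,
\]
and in each case its load on level $j$ is the $j$-th term of the sum. In the {\em reference choice}, left endpoints are positive and right endpoints are negative. Let $\beta_j$ be the total reference load on level $j$ plus $L^2b_j/j$.

For any choice, let $\nu(t)$ be the number of positive items to the right of $t$, minus the same number for the reference choice. Then $e_j=L^2z_j/j$ with the integer
\[
z_j:=\int_{I_j}\nu-\int_{J_j}\nu-b_j.
\]
The $z_j$ of the inserted pairs vanish exactly when $\nu=0$ on all gaps, that is, when each arc has exactly one positive endpoint. In that case $\nu$ takes a value $h_e\in\{0,1\}$ on the interval of $e$, every $0/1$ vector $h$ arises this way, and the other equations $z_j=0$ are \eqref{node}. So exact choices correspond to flows.

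Finally, every choice has $\sum_j z_j=0$, and so $\sum_j E_j=\sum_j je_j=0$. If all $E_j<1$, then all $E_j>1-L$. This gives $|e_j|<L$ and $|z_j|<1$, so the choice is exact.
\end{proof}

\section{Graphs of large degeneracy}\label{large}

Here we embed one of the two loading problems in the host.

\begin{proposition}\label{dense}
There is a constant $c_1$ such that, if $H$ has degeneracy at least $(s\ell)^{c_1}$, we can efficiently construct sets $B_v$ such that $H$ has a factor if and only if the instance is solvable.
\end{proposition}

This is the combination of the three lemmas below. Choose $2\leq K\leq s^{O(1)}$ that bounds $k$, $L$, all $|\beta_j|$ and the total length in both problems, and put $\delta:=1/(64K^3)$. We write $e(S)$ for the number of edges inside $S$ and $e(S,S')$ for the number between $S$ and $S'$. The {\em expansion} of a graph on $Z$ is the minimum of $e(S,Z\setminus S)/|S|$ over $0<|S|\leq|Z|/2$.

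A {\em model} of a loading problem in $H$ consists of a number $m\geq K/\delta$, a set $X=\{x_1,\dots,x_k\}$ of vertices, and sets $Z_j^+,Z_j^-$ for $j\in[L]$. All these sets are pairwise disjoint, and:
\begin{enumerate}
\item[(M1)] the number $n_{ij}^\pm$ of neighbors of $x_i$ in $Z_j^\pm$ satisfies $|n_{ij}^\pm-m\pi_j^\pm|\leq\delta m$, and $|Z_j^+|\geq\delta m/4$;
\item[(M2)] the bipartite graph $F_j$ of the edges between $Z_j^+$ and $Z_j^-$ has expansion at least $16K/\delta$;
\item[(M3)] for the one-sided problem, the sets $\bigcup_j Z_j^+$ and $X\cup\bigcup_j Z_j^-$ are independent in $H$.
\end{enumerate}

\begin{lemma}\label{modelsets}
Given a model of either problem, we can construct in polynomial time sets $B_v$ such that $H$ has a factor if and only if the instance is solvable.
\end{lemma}

\begin{proof}
Let $Z_j:=Z_j^+\cup Z_j^-$ and $Z:=\bigcup_j Z_j$. For $v\in Z_j^\pm$ put $\sigma(v):=\pm1$ and $\psi(v):=\pm j$, and call $v$ positive or negative accordingly. Orient each $F_j$ so that in-degree and out-degree differ by at most one at every vertex. Let $G_0$ consist of the edges of each $F_j$ directed from $Z_j^+$ to $Z_j^-$, all edges $uv$ inside $Z$ with $\psi(u)+\psi(v)<0$, and all edges from $X$ to negative vertices.

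Put $\epsilon:=1/(4K)$. Split $\lceil m(\beta_j-\epsilon)\rceil$ and $\lfloor m(\beta_j+\epsilon)\rfloor$ as evenly as possible into integers $l_v$ and $u_v$ respectively, with $l_v\leq u_v$, for $v\in Z_j^+$. By (M1) these are at most $6K/\delta+1$ in absolute value. Put $l_v:=u_v:=0$ for negative $v$. For $\xi\in\Xi_i$, let $\langle\xi\rangle_i$ be an integer nearest to $m\xi$ in the range from $-\sum_j n_{ij}^-$ to $\sum_j n_{ij}^+$. It differs from $m\xi$ by at most $2K\delta m$. Define
\[
B_v:=d_v(G_0)+\{l_v,\dots,u_v\}\quad(v\in Z),\qquad B_{x_i}:=d_{x_i}(G_0)+\{\langle\xi\rangle_i:\xi\in\Xi_i\},
\]
and $B_v:=\{0\}$ for all other vertices.

Writing $y_+:=\max(y,0)$, put
\[
\Phi_{ij}(t):=\Bigl(t-\sum_{r<j}n_{ir}^+\Bigr)_++\Bigl(-t-\sum_{r<j}n_{ir}^-\Bigr)_+.
\]
The load of $\xi_i$ on levels $j,\dots,L$ together is given by the same formula, with $\xi_i,\pi_r^\pm$ in place of $t,n_{ir}^\pm$. So if $|t_i-m\xi_i|\leq3K\delta m$ for all $i$, then (M1) gives, for $1\leq j\leq L+1$ and with $E_{L+1}:=0$,
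\begin{equation}\label{approx}
\Bigl|\sum_i\Phi_{ij}(t_i)-m\Bigl(E_j+\sum_{r\geq j}\beta_r\Bigr)\Bigr|\ \leq\ 8K^2\delta m\ =\ \epsilon m/2.
\end{equation}

Suppose that $G$ is a factor. Choose $\xi_i\in\Xi_i$ with $d_{x_i}(G)=d_{x_i}(G_0)+\langle\xi_i\rangle_i$. Let $t_i$ be the number of edges of $G$ from $x_i$ to $Z$, minus $d_{x_i}(G_0)$. It differs from $\langle\xi_i\rangle_i$ by at most $k\leq\delta m$, so \eqref{approx} applies. Consider
\[
D_j:=\sum_{v\in Z_j\cup\dots\cup Z_L}\sigma(v)\bigl(d_v(G)-d_v(G_0)\bigr).
\]
By the definition of the sets, $D_j$ is within $L\epsilon m$ of $m\sum_{r\geq j}\beta_r$. The coefficient of a vertex $v\in Z$ in this sum is an odd nondecreasing function of $\psi(v)$. So by the choice of $G_0$, every edge inside $Z$ contributes a nonnegative amount. The edges at $x_i$ contribute the number of edges of $G$ from $x_i$ to positive vertices of levels at least $j$, plus the number of edges to negative vertices of these levels that are missing from $G$. This is at least $\Phi_{ij}(t_i)$. Hence $D_j\geq\sum_i\Phi_{ij}(t_i)$, and \eqref{approx} gives $E_j\leq L\epsilon+\epsilon/2<1$. Under (M3) we have the equality $D_1=\sum_i t_i=\sum_i\Phi_{i1}(t_i)$, which also gives $E_1>-1$. By Lemma \ref{load} the instance is solvable.

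Now suppose that it is solvable. Take an exact choice and put $t_i:=\langle\xi_i\rangle_i$. Starting from $G_0$, if $t_i\geq0$ add the edges from $x_i$ to $t_i$ positive neighbors of lowest levels. Otherwise remove the edges to $-t_i$ negative neighbors of lowest levels. Then $x_i$ has an allowed degree. The degree of each $v\in Z$ has changed by some $y_v$ with $|y_v|\leq k$, and
\[
\sum_{v\in Z_j}\sigma(v)y_v\ =\ \sum_i\bigl(\Phi_{ij}(t_i)-\Phi_{i,j+1}(t_i)\bigr).
\]
By \eqref{approx} this integer is within $\epsilon m$ of $m\beta_j$. So it equals $\sum_{v\in Z_j}z_v$ for some integers $l_v\leq z_v\leq u_v$. It remains to replace $G_0\cap F_j$ by a subgraph of $F_j$ with degrees $g_v:=d_v(G_0\cap F_j)+z_v-y_v$.

The numbers $\sigma(v)(g_v-d_v(F_j)/2)$ sum to zero over $Z_j$ and are at most $8K/\delta$ in absolute value. By (M2) and the max-flow min-cut theorem, they are the supplies of a real flow in $F_j$ with at most $1/2$ on each edge. Measure this flow in the direction from $Z_j^+$ to $Z_j^-$ and add $1/2$ on every edge. The result is a fractional subgraph of $F_j$ with degrees $g_v$. As $F_j$ is bipartite, there is an integral one.
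\end{proof}

The {\em normalized adjacency matrix} of a graph has entry $(d_ud_v)^{-1/2}$ for each edge $uv$, and zero elsewhere. We refer to its eigenvalues as those of the graph. The graph is a {\em $\lambda$-expander} if they lie in $[-1+\lambda,1-\lambda]$, except for a simple eigenvalue $1$ and, if the graph is bipartite, a simple eigenvalue $-1$. Let $\vol(S)$ be the sum of the degrees in $S$. The {\em conductance} of a cut is its size divided by the smaller of the two volumes. We use three known facts.
\begin{itemize}
\item Cheeger's inequality \cite{Chu}: if the second largest eigenvalue is $1-\lambda$, then every cut has conductance at least $\lambda/2$, and a cut of conductance at most $\sqrt{2\lambda}$ can be found in polynomial time.
\item Trevisan's inequality \cite{Tre}: if the least eigenvalue is at most $-1+\lambda$, then disjoint sets $A,A'$ with nonempty union $S$ and $2e(A)+2e(A')+e(S,\bar S)\leq\sqrt{2\lambda}\vol(S)$ can be found in polynomial time.
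\item The matrix Chernoff bound \cite{Tro}: let $Y$ be a sum of independent positive semidefinite matrices of order at most $n$ and norm at most $R$, with $\|\mathbb{E}Y\|\leq\mu$. Then for $0<\eta<1$ we have $\|Y\|\leq(1+\eta)\mu$ except with probability $n\exp(-\eta^2\mu/(3R))$.
\end{itemize}

\begin{lemma}\label{sample}
There is a constant $a$ with the following property. Given an induced subgraph $F$ of $H$ that is a $\lambda$-expander, with $\lambda\leq1/2$ and minimum degree $D\geq(K\ell/\lambda)^a$, we can efficiently find a model of one of the two loading problems.
\end{lemma}

\begin{proof}
Degrees $d_v$ refer to $F$. If $F$ is bipartite, let $V^+,V^-$ be its sides and use the one-sided problem. Otherwise put $V^+:=V^-:=V(F)$ and use the two-sided problem. Let
\[
\eta:=\frac{\lambda\delta}{100K},\qquad\tau:=\frac{\eta}{4K},\qquad p_j^\pm:=\tau(\pi_j^\pm+\delta/2).
\]
These are all at least $(\lambda/K)^{O(1)}$, and the $p_j^\pm$ sum to at most $\eta/2$. So for large $a$, all the concentration statements below hold together with probability at least $1/2$.

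Since $|V^-|\geq D$, the pigeonhole principle gives $x_1,\dots,x_k\in V^-$ with degrees in some range $[m_0,(1+\eta)m_0]$ with $m_0\geq D$. Put $m:=\tau m_0$, so that $m\geq K/\delta$. Independently, put each other vertex into at most one of the sets, where a vertex of $V^\pm$ goes to $Z_j^\pm$ with probability $p_j^\pm$. Then (M3) holds. By the Chernoff bound, and since $k\leq\eta D/4$, every $v\in V^\mp$ has between $(1-\eta)p_j^\pm d_v$ and $(1+\eta)p_j^\pm d_v$ neighbors in $Z_j^\pm$. So $n_{ij}^\pm$ is within $\delta m/4$ of $m(\pi_j^\pm+\delta/2)$, except that $n_{ij}^-=\pi_j^-=0$ in the bipartite case. This gives (M1).

For (M2), fix $j$ and write $p^\pm:=p_j^\pm$. Let $M$ be the part of the normalized adjacency matrix with rows $V^+$ and columns $V^-$. Subtracting the leading term of its singular value decomposition leaves a matrix $N$ with $\|N\|\leq1-\lambda$. The rows and columns of $N$ are orthogonal projections of those of $M$, so they have squared length at most $1/D$. The matrix Chernoff bound, applied to the outer products of the sampled rows, gives
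\[
\|N[Z_j^+,V^-]\|^2\ \leq\ (1+\eta)p^+(1-\lambda)^2.
\]
Given $Z_j^+$, vertices fall into $Z_j^-$ independently with probability at most $(1+\eta)p^-$. A second application, to the columns, gives
\[
\|N[Z_j^+,Z_j^-]\|^2\ \leq\ (1+\eta)^3p^+p^-(1-\lambda)^2.
\]
The corresponding matrix of $F_j$ arises from $M[Z_j^+,Z_j^-]$ by scaling the rows by at most $((1-\eta)p^-)^{-1/2}$ and the columns by at most $((1-\eta)p^+)^{-1/2}$. So it is a matrix of rank one plus a matrix of norm at most $(1+\eta)^{3/2}(1-\lambda)/(1-\eta)\leq1-\lambda/2$. Thus the second eigenvalue of $F_j$ is at most $1-\lambda/2$. Its degrees are at least $\tau\delta D/4$, so by Cheeger's inequality its expansion is at least $\lambda\tau\delta D/16\geq16K/\delta$.

The degree and eigenvalue bounds can be checked in polynomial time, and we repeat the sampling until they hold.
\end{proof}

It remains to find the expander. The difficulty is that it must be either exactly bipartite, as an induced subgraph, or far from bipartite.

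\begin{lemma}\label{expander}
There is a constant $a'$ such that, if $H$ has degeneracy $d\geq(K\ell)^{a'}$, we can efficiently find $F$ and $\lambda$ as in Lemma \ref{sample}.
\end{lemma}

\begin{proof}
{\em Step 1: the second eigenvalue.}
Put $\lambda_0:=1/(200\ell^2)$. We claim that any graph on at most $n$ vertices with average degree $t>0$ has an induced subgraph with minimum degree at least $t/4$ and second eigenvalue at most $1-\lambda_0$. The argument is of a standard type, see \cite{SS}.

Put $\gamma:=1/(2\ell)$, so that $e(S)^\gamma\leq2$ for all $S$. We shrink $S$ without decreasing $e(S)^{1-\gamma}/|S|$, which starts at $t/4$ or more. A vertex of degree at most $e(S)/|S|$ can be deleted. If there is none and the second eigenvalue exceeds $1-\lambda_0$, find a cut of conductance at most $1/(10\ell)$. Let $x\leq z$ be the fractions of the edges lying inside its two parts, and $y$ the fraction in the cut. Then $y\leq3x/(10\ell)\leq(2^\gamma-1)x$ and $x\leq1/2$. So $x^{1-\gamma}+z^{1-\gamma}\geq x+y+z=1$, and we can pass to one of the parts. When the process stops, the claim holds.

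\vskip.1cm\noindent{\em Step 2: nearly equal degrees.}
Take an induced subgraph of $H$ with minimum degree at least $d$, say on $N$ vertices, and orient it with out-degrees at most $d$. Group its vertices by the power of two nearest below their in-degree. Some group $C$ receives at least $dN/(2\ell)$ arcs. Then $|C|\geq d/(2\ell)$, and the in-degrees in $C$ are at most $2dN/|C|$. Put $p_v:=1$ for $v\in C$ and $p_v:=|C|/N$ otherwise, so that $\sum p_v\leq2|C|$.

Discard every $v$ with $\sum_{u\to v}p_u>24\ell d$. There are at most $|C|/(12\ell)$ such vertices, and each meets at most $3dN/|C|$ arcs into $C$. So at least $dN/(4\ell)$ of these arcs remain. Keep each remaining vertex independently with probability $p_v$. In expectation there are at most $2|C|$ vertices, at least $d|C|/(4\ell)$ arcs into $C$, and at most $25\ell d$ kept neighbors of each remaining vertex. Grouped by tails, the number of arcs is a sum of independent terms in $[0,d]$. So by the Chernoff bound, with high probability all these estimates hold up to a factor $2$. The average degree is then at least $d/(16\ell)$. Step 1 now gives an induced subgraph $F'$ with second eigenvalue at most $1-\lambda_0$ and all degrees in $[D',\kappa D']$, where $D':=d/(64\ell)$ and $\kappa:=3200\ell^2$.

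\vskip.1cm\noindent{\em Step 3: the least eigenvalue.}
Put $D_0:=(K\ell/\lambda_0)^a$, $\zeta:=1/(256\kappa D_0)$ and $\lambda_1:=\zeta^2/2\leq\lambda_0$. For large $a'$ we have $D'\geq(K\ell/\lambda_1)^a$ and $p:=1/(8\zeta\kappa D')\leq1$. If the least eigenvalue of $F'$ is at least $-1+\lambda_1$, take $F:=F'$ and $\lambda:=\lambda_1$.

Otherwise Trevisan's inequality gives $S=A\cup A'$ with $e(A)+e(A')\leq\zeta\vol(S)/2$ and $e(A,A')\geq\vol(S)/4$. Sample each vertex of $S$ with probability $p$, and then delete every sampled vertex that has a sampled neighbor on its own side. What remains is an induced bipartite subgraph. Its expected number of vertices is at most $p|S|$, and its expected number of edges is at least
\[
p^2\vol(S)/4-p^3\zeta\kappa D'\vol(S)\ =\ p^2\vol(S)/8\ \geq\ 4D_0\,p|S|.
\]
So after an expected polynomial number of trials it has average degree at least $4D_0$. Apply Step 1 to it. The spectrum of a bipartite graph is symmetric, so the result $F$ is a $\lambda_0$-expander, and its minimum degree is at least $D_0$.
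\end{proof}

\section{Arbitrary graphs}\label{all}

\begin{proof}[Proof of Theorem \ref{main}]
Convert $\varphi$ to an instance of $3$-partition and compute the degeneracy $d$ of $H$. If $d\geq(s\ell)^{c_1}$, apply Proposition \ref{dense}. Otherwise let $\Gamma$ be the underlying graph of the network of Lemma \ref{planar}, which has $k\leq s^{O(1)}$ vertices. For large $c$ we have $\tw(H)\geq(kd\ell)^{c_0}$. So Theorem \ref{clean} gives a clean subdivision of $\Gamma$, and Proposition \ref{sparse} applies. Sets that are not intervals occur only at the vertices $x_i$ in the first case and at the vertices of $\Gamma$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classes}]
A tree decomposition of width $O(\tw(H))$ can be found in time $2^{O(\tw(H))}n^{O(1)}$. Dynamic programming over the partial degrees of the vertices of a bag then solves the optimization problem with $n^{O(\tw(H)+1)}$ arithmetic operations, see \cite{OnnT}. So 3 implies 1, and clearly 1 implies 2.

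Suppose that the factor problem over $\cal H$ is solvable in time $2^{O(\ell^a)}$ with $a\geq1$. Fix $H\in\cal H$ and put $s:=\lfloor\tw(H)^{1/c}/\ell\rfloor$. If $s$ is below a suitable constant, then $\tw(H)\leq\ell^{O(1)}$ already. Otherwise consider the algorithm of Theorem \ref{main} on $H$, stopped after twice the bound on its expected time. It finishes on each formula of size $s$ with probability at least $1/2$. There are at most $2^s$ such formulas, so there are $s+1$ random strings such that on every formula it finishes with at least one of them. Hardwire $H$ and these strings, and append the algorithm for $\cal H$. This gives a circuit of size $2^{O(\ell^a)}$ that decides the satisfiability of formulas of size $s$. By Hypothesis S we get $s^\varepsilon=O(\ell^a)$, and so $\tw(H)\leq((s+1)\ell)^c\leq\ell^{O(1)}$. Thus 2 implies 3.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
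Given a formula of size $s$, construct $H\in\cal H$ with $\tw(H)\geq s^{2c}$. Then $n\leq s^{O(1)}$, so $\ell\leq s$ for large $s$, and Theorem \ref{main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} A. Amarilli, M. Monet: Weighted counting of matchings in unbounded-treewidth graph families. Proc. MFCS (2022)

\bibitem{AS} N. Apollonio, A. Seb\H{o}: Minconvex factors of prescribed size in graphs. SIAM J. Discrete Math. 23:1297--1310 (2009)

\bibitem{Bon} \'E. Bonnet: Sparse induced subgraphs of large treewidth. arXiv:2405.13797 (2024)

\bibitem{CC} C. Chekuri, J. Chuzhoy: Polynomial bounds for the grid-minor theorem. J. ACM 63, Article 40 (2016)

\bibitem{Chu} F. Chung: Spectral Graph Theory. American Mathematical Society (1997)

\bibitem{Cor} G. Cornu\'ejols: General factors of graphs. J. Combin. Theory Ser. B 45:185--198 (1988)

\bibitem{DO} G. Deza, S. Onn: Optimization over degree sequences of graphs. Discrete Appl. Math. 296:2--8 (2021)

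\bibitem{GHL} R. Ganian, P. Hlin\v{e}n\'y, A. Langer, J. Obdr\v{z}\'alek, P. Rossmanith, S. Sikdar: Lower bounds on the complexity of MSO$_1$ model-checking. J. Comput. System Sci. 80:180--194 (2014)

\bibitem{GJ} M.R. Garey, D.S. Johnson: Computers and Intractability. Freeman (1979)

\bibitem{Gro} M. Grohe: The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM 54, Article 1 (2007)

\bibitem{KW} M. Kaufmann, R. Wiese: Embedding vertices at points: few bends suffice for planar graphs. J. Graph Algorithms Appl. 6:115--129 (2002)

\bibitem{Kor} T. Korhonen: Grid induced minor theorem in graphs of small degree. J. Combin. Theory Ser. B 160:206--214 (2023)

\bibitem{KT} S. Kreutzer, S. Tazari: Lower bounds for the complexity of monadic second-order logic. Proc. LICS (2010)

\bibitem{Lic} D. Lichtenstein: Planar formulae and their uses. SIAM J. Comput. 11:329--343 (1982)

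\bibitem{Lov} L. Lov\'asz: The factorization of graphs II. Acta Math. Acad. Sci. Hungar. 23:223--246 (1972)

\bibitem{Marx} D. Marx: Can you beat treewidth? Theory of Computing 6:85--112 (2010)

\bibitem{MSS} D. Marx, G.S. Sankar, P. Schepper: Degrees and gaps: tight complexity results of general factor problems parameterized by treewidth and cutwidth. Proc. ICALP (2021)

\bibitem{OnnT} S. Onn: Degree sequence optimization in bounded treewidth. Optim. Lett. 17 (2023)

\bibitem{OnnC} S. Onn: Concave degree sequence optimization. arXiv:2612.26634 (2026)

\bibitem{OnnL} S. Onn: Line sum optimization is hard. arXiv:2612.26553 (2026)

\bibitem{PW} J. Pach, R. Wenger: Embedding planar graphs at fixed vertex locations. Graphs Combin. 17:717--728 (2001)

\bibitem{Poh} A.C. Pohoata: Unavoidable induced subgraphs of large graphs. Senior thesis, Princeton University (2014)

\bibitem{SS} A. Shapira, B. Sudakov: Small complete minors above the extremal edge density. Combinatorica 35:75--94 (2015)

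\bibitem{Tre} L. Trevisan: Max cut and the smallest eigenvalue. SIAM J. Comput. 41:1769--1786 (2012)

\bibitem{Tro} J.A. Tropp: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12:389--434 (2012)

\end{thebibliography}

\end{document}
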